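# SGD-Trained ReLU Weights Compress to Accuracy $d/T$ and No Further

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi-Hosseini et al. showed that, for Gaussian inputs and a $k$-index teacher, $T$ steps of online SGD with weight decay bring the first layer $W\in\mathbb R^{m\times d}$ of a two-layer network within squared error $O(d/T)$ per neuron of a rank-$k$ matrix. We determine how much can be gained by spending more rank or more bits. For ReLU networks and noisy labels, the best rank-$r$ approximation has expected squared error
$$\Theta\Big(\frac{d}{rT}+\frac{d^2}{T^2}\Big)$$
per neuron, for all $T\ge d$ and $k\le r\le c\min(d,m/\log d)$. The first term makes the singular values decay like $1/j$. The second is a floor that applies to every form of weight compression. In wide networks, $O(T\log T)$ bits describe the neurons to accuracy $Cd/T$, while accuracy $cd/T$ requires $\Omega(md)$ bits, even if the decoder knows the training set. The floor is present although the objective is strongly convex and its minimizer has rank at most $k$.

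## 1 Introduction

Trained neural networks can often be replaced by much smaller ones, and this observation underlies a family of generalization bounds [AGNZ18, SAN20]. These bounds take compressibility as a hypothesis. Mousavi-Hosseini, Park, Girotti, Mitliagkas and Erdogdu [MPG+23] derived it from the training dynamics. When the labels depend on $k$ directions of a Gaussian input, online stochastic gradient descent (SGD) with weight decay brings the neurons within root mean square distance $O(\sqrt{d/T})$ of the span of these directions, the *principal subspace*.

That guarantee discards everything outside the principal subspace and leaves its structure open. If the remainder were unstructured noise, raising the rank from $k$ to $r\ll d$ would be useless. If it were a smooth function of each neuron's output weight and bias, the error would vanish rapidly with $r$. In this paper, we show that neither holds for ReLU networks, and we find the correct rate.

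Our contributions are the following.

- Theorem 2 shows that the rank-$r$ error per neuron is of order $d/(rT)+d^2/T^2$. Thus the accuracy $\sqrt{d/T}$ of [MPG+23] is optimal at every constant rank. It improves to $d/T$ at rank $T/d$, and then stops improving.
- We derive two further results.
  - Corollary 5 shows that the $j$th singular value has order $\sqrt{md/T}/j$, for $j$ up to order $\min(d,m,T/d)$.
  - Theorem 6 shows that the description length of the weights jumps from $O(T\log T)$ to $\Omega(md)$ at accuracy of order $d/T$.

Section 2 gives the setting and treats the population dynamics. Section 3 contains the main result, Section 4 its implications, and Section 5 its limitations. The proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\varsigma_j(W)$ for the $j$th singular value, and $\varphi$ for the standard Gaussian density. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $k,L,\nu,\gamma,\lambda$ of Section 2. Throughout, $d$ exceeds such a constant.

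### 1.1 Related work

**Low-rank bias and compressibility.** Tsikouras et al. [TPMT25] extended the alignment result of [MPG+23] to small weight decay and deep networks. They study approximate second-order stationary points and bound only the total weight outside the principal subspace. Galanti et al. [GSGP22] bound the approximate rank by the number of recent samples that weight decay has not erased. In our setting this number is of order $T\ge d$. We know of no earlier matching bounds on the rank-$r$ error in this model.

**Spectra of trained weights.** Power-law spectra are widely observed [MM21]. Barsbey et al. [BSE+21] deduce compressibility under the assumption that SGD has a heavy-tailed limit. Closest to our spectral result, Demir and Doğan [DD26] show that the covariance of the gradient across neurons shapes the Gram matrix outside the principal subspace and produces spikes. Their analysis covers smooth activations and $T=O(d)$. The same covariance drives our first term. We compute its effect for ReLU, from both sides and for all $T\ge d$.

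**Merging of neurons.** Gradient noise can attract SGD to networks with identical neurons [CKYG23]. Zhao et al. [ZZD+26] show that SGD can be slow to separate nearby ReLU neurons, because their gates rarely disagree. We use the same disagreement events in the opposite direction: in high dimension, they keep neurons apart. An analogous effect is the splitting of trajectories in stochastic flows with non-Lipschitz coefficients [LR02].

## 2 Preliminaries: ReLU Networks and Low-Rank Approximation

We use the ReLU model of [MPG+23], with factors of $m$ absorbed into the output weights, step size and weight decay. The network and its regularized risk are
$$\hat y(x;W)=\frac1m\sum_{j=1}^m a_j\max(\langle w_j,x\rangle+b_j,0),\qquad \mathcal R_\lambda(W)=\mathbb E\,\ell(\hat y(x;W),y)+\frac{\lambda}{2m}\|W\|_F^2 .$$
The *gate* of a neuron is $s_b(w,x)=\mathbf 1\{\langle w,x\rangle+b\ge0\}$. Given i.i.d. samples $(x_t,y_t)$, online SGD is
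$$w_j^{t+1}=(1-\eta_t\lambda)w_j^t-\eta_t\,a_j\,\ell'_t\,s_{b_j}(w_j^t,x_t)\,x_t,\qquad \ell'_t=\partial_1\ell(\hat y(x_t;W^t),y_t).\tag{2.1}$$

**Assumption 1 (Teacher and loss).** We have $x\sim\mathcal N(0,I_d)$ and $y=g(Ux;\zeta)$, where $U\in\mathbb R^{k\times d}$ has orthonormal rows and the noise $\zeta$ is independent of $x$. The risk is finite, and $\partial_1\ell(\cdot,y)$ is nondecreasing, $1$-Lipschitz and bounded by $1$ in absolute value. The function $\psi(v,z)=\mathbb E_\zeta\,\partial_1\ell(v,g(z;\zeta))$ is locally Lipschitz, with $\|\nabla_z\psi\|\le L(1+\|z\|)^L$.

**Assumption 2 (Noise and signal).** For some $\nu>0$ and all $v,z$,
$$\mathbb E_\zeta\big[\partial_1\ell(v,g(z;\zeta))^2\big]\ge\nu,\qquad \big\|\mathbb E[\partial_1\ell(0,y)\,x]\big\|\ge\nu .$$

**Assumption 3 (Initialization and step size).** Independently, $w_j^0\sim\mathcal N(0,I_d/d)$, $a_j\sim\mathrm{Unif}[-1,1]$ and $b_j\sim\mathrm{Unif}\{\pm1\}$. For some $\gamma>0$,
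$$\lambda\ge\gamma+\tfrac12,\qquad \eta_t=\frac{2(t+t^*)+1}{\gamma(t+t^*+1)^2},\qquad t^*=d.$$

For example, Assumptions 1 and 2 hold for the Huber loss and $y=f(\langle u,x\rangle)+\zeta$, where $\zeta$ is nondegenerate Gaussian noise and $f$ is monotone and nonconstant with polynomially bounded derivative. Assumption 2 is used only for lower bounds. Our condition on $\lambda$ is weaker than the condition $\lambda\ge\gamma+2\sqrt{2/(e\pi)}$ of [MPG+23]. Their schedule has a constant offset $t^*$, which we discuss in Section 3.

A subscript $\perp$ denotes projection onto the orthogonal complement of the rows of $U$, applied row by row to matrices. We set $\varepsilon_t=d/(t+d)$, so that
$$\eta_td\asymp\varepsilon_t,\qquad \varepsilon_{t+1}^2=(1-\gamma\eta_t)\varepsilon_t^2 .$$
The object of study is
$$\operatorname{tail}_r(W)=\min_{\operatorname{rank}V\le r}\|W-V\|_F^2=\sum_{j>r}\varsigma_j(W)^2 .$$
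It is superadditive over disjoint blocks of rows, its square root is $1$-Lipschitz, and $\operatorname{tail}_r(BW_\perp)\le\|B\|^2\operatorname{tail}_r(W)$.

### 2.1 Warm-Up: The Population Dynamics

Call neuron $j$ *active* if $b_j=1$ and $a_j\ge1/2$. Call $(a,b)$ *balanced* if the constant $\hat y(\cdot\,;0)$ has absolute value at most $\nu/2$. By Chebyshev's inequality, this has probability $1-O(1/m)$.

**Proposition 1.** *Under Assumptions 1 and 3, $m\mathcal R_\lambda$ is $(\lambda-\frac12)$-strongly convex and $(\lambda+\frac32)$-smooth. Its minimizer satisfies $W^*_\perp=0$ and $\|w_j^*\|\le1/\lambda$. If Assumption 2 also holds and $(a,b)$ is balanced, then all active $i,j$ satisfy*
$$\|w_j^*\|\gtrsim1,\qquad \|w_i^*-w_j^*\|\gtrsim|a_i-a_j| .$$

It follows that population gradient descent with the same steps attains $\mathbb E\operatorname{tail}_k(W^T)/m\lesssim\varepsilon_T^{(4\lambda-2)/\gamma}$. The exponent is at least $4$ and grows with $\lambda$. The lower bounds below are therefore caused by sampling noise.

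## 3 Low-Rank Approximation of the SGD Iterates

**Theorem 2.** *Let Assumptions 1–3 hold. For all $T\ge d$ and $k\le r\le c\min(d,m/\log d)$,*
$$\frac{\mathbb E\operatorname{tail}_r(W^T)}{m}\asymp\frac{d}{rT}+\frac{d^2}{T^2}.$$
*The upper bound holds for all $m$ and all $r\ge k$.*

The lower bound combines two results, both under Assumptions 1–3.

**Proposition 3.** *If $1\le r\le c\min(d,m,T/d)$, then $\mathbb E\operatorname{tail}_r(W^T)\gtrsim md/(rT)$.*

**Proposition 4.** *Fix $\delta\in(0,1)$, and let constants depend also on $\delta$. Suppose that $d\le T\le e^{cd}$ and $md\ge CT\log T$. Then, with probability at least $1-\delta$,*
$$\operatorname{tail}_r(W^T)\gtrsim m\,d^2/T^2\qquad\text{for all }r\le c\min(d,m).$$

**Remark.** For $T\ge2d$, the upper bound, Proposition 3 and Corollary 5 hold for every integer offset $C\le t^*\le d$ (Appendix B.1). This includes a large constant offset, as in [MPG+23]. We prove Proposition 4 only for $t^*=d$.

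Here is a heuristic for the rate. Two neurons at distance $\Delta$ have different gates with probability of order $\Delta$. Each disagreement moves them apart by about $\eta\sqrt d$, in a nearly orthogonal direction. Balancing this against weight decay gives
$$\Delta_\perp^2\approx\varepsilon\,(h+\Delta_\perp),\qquad h=|a_i-a_j|,\quad\varepsilon=d/T .$$
For $h\gg\varepsilon$ we get $\Delta_\perp^2\approx\varepsilon h$. The neurons, ordered by $a_j$, then resemble a Brownian path, whose rank-$r$ error is $\varepsilon/r$. For $h\ll\varepsilon$, the positive solution is $\Delta_\perp\approx\varepsilon$.

Pairwise distances do not by themselves bound the rank from below, so the proofs need more. Proposition 3 tracks a log-determinant of differences of neighboring neurons. Proposition 4 shows that two copies of a neuron collide with probability $e^{-\Omega(d)}$, so the law of one copy cannot concentrate near a subspace of dimension $cd$. The actual neurons are dependent, but they interact only through the $T$ scalars $\ell'_t$. We remove this dependence by rounding the scalars and taking a union bound over their values.

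## 4 Implications for Compression

### 4.1 A Power-Law Spectrum

**Corollary 5.** *Under Assumptions 1–3, for $2k\le j\le c\min(d,m,T/d)$,*
$$\mathbb E\,\varsigma_j(W^T)^2\asymp\frac{md}{T}\cdot\frac1{j^2}.$$

The generalization bounds of [SAN20] assume that singular values decay like $j^{-\alpha}$ for some $\alpha>1/2$. In [MPG+23, Section 4.3], this condition is contrasted with convergence to the principal subspace. Corollary 5 shows that the same dynamics produce such a decay over the stated range, with $\alpha=1$. Neither the inputs nor the gradients are heavy-tailed.

### 4.2 Description Length

Pruning, quantization and weight sharing are not limited by rank. A scheme that uses $B$ bits does, however, choose its output from a *codebook* of $2^B$ matrices.

**Theorem 6.** *Let Assumptions 1–3 hold and let $T\ge d$.*

1. *There is a codebook $\mathcal C$, depending only on $(a,b)$, with $\log|\mathcal C|\lesssim T\log T$ and*
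$$\mathbb E\min_{V\in\mathcal C}\|W^T-V\|_F^2\lesssim m\,d^2/T^2 .$$
2. *Assume the conditions of Proposition 4. Let $\mathcal C$ be any codebook with $\log|\mathcal C|\le cmd$, depending on $(a,b)$ and on the entire training set. Then, with probability at least $1-\delta$,*
$$\min_{V\in\mathcal C}\|W^T-V\|_F^2\gtrsim m\,d^2/T^2 .$$

In the second part, the only information withheld from the decoder is $W^0$. Thus, at resolution $cd/T$, the trained weights still depend on order $d$ bits per neuron of their initialization.

## 5 Conclusion

We determined the rank-$r$ approximation error of SGD-trained ReLU weights up to constant factors. The accuracy $\sqrt{d/T}$ obtained from the principal subspace can be improved to $d/T$. In wide networks, going further requires a constant number of bits per weight.

Several questions remain.

- Our lower bounds concern the weights, or equivalently the preactivations in $L^2$. Our upper bounds transfer to predictions and risk by (A.1), but the risk may tolerate stronger compression.
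- We have not proved the floor for a constant offset $t^*$, and we do not know whether the factor $\log d$ in the range of Theorem 2 is needed.
- As in [MPG+23], the second layer and the biases are frozen, and the weight decay is large.

## A Proofs of Section 2.1

Define
$$\psi_W(x)=\psi(\hat y(x;W),Ux),\qquad \Gamma_W(w,b)=\mathbb E[\psi_W(x)s_b(w,x)\,x].$$
Row $j$ of $m\nabla\mathcal R_\lambda(W)$ is $\lambda w_j+a_j\Gamma_W(w_j,b_j)$. By Lemma 11(i), $\Gamma_W(\cdot,b)$ is $\frac12$-Lipschitz. Since $\|\mathbb E[f(x)x]\|\le\|f\|_{L^2}$, we also have $\|\Gamma_W\|\le1$ and
$$\|\Gamma_W(w,b)-\Gamma_V(w,b)\|\le\|\hat y(\cdot\,;W)-\hat y(\cdot\,;V)\|_{L^2}\le\|W-V\|_F/\sqrt m.\tag{A.1}$$
These Lipschitz bounds give the smoothness claim.

Let $R$ be the unregularized risk. Convexity of the loss, followed by the $\frac12$-Lipschitz bound, gives
$$R(V)-R(W)\ge\mathbb E\big[\psi_W(x)(\hat y(x;V)-\hat y(x;W))\big]\ge\langle\nabla R(W),V-W\rangle-\frac{\|V-W\|_F^2}{4m}.$$
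This proves strong convexity. The objective is invariant under $W_\perp\mapsto-W_\perp$, so its unique minimizer has $W_\perp^*=0$.

Write $\Gamma=\Gamma_{W^*}$ and $v=\Gamma(0,1)$, and note that $\Gamma(0,-1)=0$. The equation $\lambda w_j^*=-a_j\Gamma(w_j^*,b_j)$ gives $\|w_j^*\|\le\min(1/\lambda,\|v\|/\gamma)$. For active $j$, it also gives $(\lambda+\frac12)\|w_j^*\|\ge\|v\|/2$. If $(a,b)$ is balanced, then
$$\nu\le\|v\|+\|\hat y(\cdot\,;W^*)\|_{L^2}\le\|v\|+\nu/2+\|v\|/\gamma ,$$
so $\|v\|\gtrsim1$. Finally, subtracting the equations of two active neurons yields
$$(\lambda+\tfrac12)\|w_i^*-w_j^*\|\ge|a_i-a_j|\,\|\Gamma(w_j^*,1)\|\ge\lambda|a_i-a_j|\,\|w_j^*\| .\qquad\square$$

## B Proofs of Section 3

We write $\mathbb E_t$ for expectation given all initial values and the first $t$ samples.

### B.1 The upper bound

**Lemma 7.** *Condition on $(a,b)$. Let $b_i=b_j$, $h=|a_i-a_j|$ and $\Gamma_t=\Gamma_{W^t}(\cdot,b_j)$. Then:*

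1. *$\mathbb E\|w_j^t-w_j^*\|^4\lesssim\varepsilon_t^2$, and $\mathbb P(\sup_{t\ge t_1}\|w_j^t-w_j^*\|^2\ge A)\lesssim\varepsilon_{t_1}/A$.*
2. *$\mathbb E\|w_i^t-w_j^t\|^4\lesssim(h+\varepsilon_t)^4$. This remains true if $\ell'_t$ in (2.1) is replaced by any multiplier in $[-1,1]$ determined by the initial values and the first $t+1$ samples.*
3. *$\mathbb E\|(w_i^t-w_j^t)_\perp\|^2+\mathbb E\|(\Gamma_t(w_i^t)-\Gamma_t(w_j^t))_\perp\|^2\lesssim\varepsilon_t(h+\varepsilon_t)$.*

**Proof.** Each part applies Lemma 12 to a recursion $u_{t+1}=u_t-\eta_tG_t$.

*Part 1.* For $u_t=(W^t-W^*)/\sqrt m$, we have $\|G_t\|\le\lambda\|u_t\|+1+\|x_t\|$ and, by strong convexity, $\langle u_t,\mathbb E_tG_t\rangle\ge\gamma\|u_t\|^2$. Taking $F_t=C\sqrt{\varepsilon_t}$ gives $\mathbb E\|u_t\|^4\lesssim\varepsilon_t^2$.

For $u_t=w_j^t-w_j^*$, the Lipschitz bounds of Appendix A allow $F_t=\|W^t-W^*\|_F/\sqrt m+C\sqrt{\varepsilon_t}$. This gives the moment bound. By (D.1) with $p=2$, $\|u_t\|^2$ is a supermartingale up to the increments $C\eta_tF_t^2$. Their expectations over $t\ge t_1$ sum to $O(\varepsilon_{t_1})$, so optional stopping gives the maximal bound.

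*Part 2.* Take $u_t=w_i^t-w_j^t$, and let $D$ be the event that the two gates differ. Then $\|G_t\|\le\lambda\|u_t\|+(h+\mathbf 1_D)\|x_t\|$. Lemma 11 gives, for $p\in\{2,4\}$,
$$\langle u_t,\mathbb E_tG_t\rangle\ge\gamma\|u_t\|^2-h\|u_t\|,\qquad \eta_t^{p-1}\mathbb E_t\|G_t\|^p\lesssim\eta_t^{p-1}\|u_t\|^p+\varepsilon_t^{p-1}(h^p+\|u_t\|).$$
Hence $F_t=C(h+\varepsilon_t)$ is admissible. Only the bound $|\ell'_t|\le1$ was used about the multiplier.

*Part 3.* As in [MPG+23, Lemma 1], Gaussian integration by parts gives
$$\Gamma_t(w)_\perp=H(w)\,w_\perp+\mathbb E[s_{b_j}(w,x)(\nabla\psi_{W^t}(x))_\perp],$$
where $H(0)=0$ and, with $\rho=1/\|w\|$ and $\bar w=\rho w$,
$$H(w)=\rho\varphi(\rho)\,\mathbb E\,\psi_{W^t}\big(x-\langle x,\bar w\rangle\bar w-b_j\rho\bar w\big).$$
Put $\omega=\|W^t_\perp\|_F/\sqrt m$ and $\Lambda=1+\|W^t\|_F/\sqrt m$. Then
$$|H|\le\tfrac14,\qquad \|(\nabla\psi_{W^t})_\perp\|\le\omega,\qquad \|\nabla\psi_{W^t}(x)\|\le\Lambda+L(1+\|Ux\|)^L .$$

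When $w$ moves at unit speed, $|\dot\rho|\le\rho^2$, and the argument of $\psi_{W^t}$ in $H$ moves with $L^2$ speed at most $2\rho+2\rho^2$. The image of this argument under $U$ has moments bounded by polynomials in $\rho$, uniformly in $d$. The factor $\varphi(\rho)$ absorbs these polynomials, so $H$ is $C\Lambda$-Lipschitz.

Now take $u_t=(w_i^t-w_j^t)_\perp$. We have
$$(\Gamma_t(w_i^t)-\Gamma_t(w_j^t))_\perp=H(w_i^t)u_t+f_t,\qquad \|f_t\|\le|H(w_i^t)-H(w_j^t)|\,\|w^t_{j\perp}\|+\mathbb P_t(D)\,\omega .$$
Both coefficients on the right are at most $\min(1,C\Lambda\|w_i^t-w_j^t\|)$. Therefore
$$\|f_t\|^2\lesssim\Lambda\,\|w_i^t-w_j^t\|\,(\|w_{j\perp}^t\|^2+\omega^2).$$
Hölder's inequality and Parts 1–2 give $\mathbb E\|f_t\|^2\lesssim\varepsilon_t(h+\varepsilon_t)$. Since $\|\Gamma_t(w_j^t)_\perp\|\le\|w^t_{j\perp}\|+\omega$, Lemma 12 applies with $p=2$ and
$$F_t^2=C\big(\|f_t\|^2+h^2(\|w_{j\perp}^t\|^2+\omega^2)+\varepsilon_t(h^2+\|w_i^t-w_j^t\|)\big).$$
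This has expectation $O(\varepsilon_t(h+\varepsilon_t))$, and both bounds follow. $\square$

**Proof of the upper bound in Theorem 2.** Split $[-1,1]\times\{\pm1\}$ into $2n$ cells of length $2/n$, and choose one neuron in each nonempty cell. Replace every $w^T_{j\perp}$ by the corresponding component of the chosen neuron in its cell. The resulting matrix has rank at most $k+2n$. By Lemma 7(3), its expected squared error per neuron is $O(\varepsilon_T/n+\varepsilon_T^2)$. Take $n=\lfloor(r-k)/2\rfloor$. For $r\le k+1$, use Lemma 7(1) instead. $\square$

**Other offsets.** Let $C\le t^*\le d$. Lemma 12 with $u_t=w_j^t$ and $\beta_t=1+\sqrt{d/(t+t^*)}$ gives $\mathbb E\|w_j^t\|^4\lesssim1$ at time $t=d-t^*$. From that time on, the schedule is the one in Assumption 3. Appendices B.1 and B.2 use only this moment bound and the exchangeability of the neurons, which proves the remark in Section 3.

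### B.2 Proof of Proposition 3

For $\tau>0$, let $\Psi(X)=\log\det(I+XX^\top/\tau)$ and $M=(\tau I+XX^\top)^{-1}$.

**Lemma 8.** *Let $X\in\mathbb R^{n\times d}$ be fixed, with $n\le N\le d/200$, and let $\xi=x_\perp$. Let $v$ be a random vector, possibly dependent on $\xi$, with $\|v\|^2\le N$. If $\eta^2dN/\tau\le1/200$, then*
$$\mathbb E\,\Psi(X-\eta v\xi^\top)-\Psi(X)\ge-\eta\sqrt{N/\tau}\,\|\mathbb E\,v\xi^\top\|_F+\frac{\eta^2d}{5}\,\mathbb E\,v^\top Mv-\frac{\eta^2}{\tau}e^{-cd}.$$

**Proof.** The matrix $Q=X^\top MX$ has rank at most $N$ and satisfies $0\preceq Q\preceq I$. By the determinant formula for a rank-two update, the increment of $\Psi$ is $\log((1-A)^2+B)$, where
$$A=\eta\,v^\top MX\xi,\qquad B=\eta^2(v^\top Mv)(\|\xi\|^2-\xi^\top Q\xi).$$

With probability $1-e^{-cd}$, we have $d/2\le\|\xi\|^2\le2d$ and $\xi^\top Q\xi\le d/100$. On this event, $B\le1/100$, and $A^2\le B/49$ by Cauchy–Schwarz. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, the increment is at least
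$$-2A+B/2\ge-2A+\eta^2d\,v^\top Mv/5 .$$

For the complementary event, the second derivative of $\Psi$ in a direction $E$ is
$$2\operatorname{tr}(MEE^\top)-\|M^{1/2}(XE^\top+EX^\top)M^{1/2}\|_F^2\ge-4\|E\|_F^2/\tau .$$
Thus the increment is always at least $-2A-2\eta^2N\|\xi\|^2/\tau$. Take expectations, using $v^\top Mv\le N/\tau$ and $\|MX\|_F\le\frac12\sqrt{N/\tau}$. $\square$

Write $\varepsilon=\varepsilon_T$. We choose small constants $\kappa,\mu,c_0$, in that order. Let $N$ satisfy $C/\kappa\le N\le\min(m,c_0d,c_0/\varepsilon)$. We claim that the first $N$ rows satisfy
$$\mathbb E\operatorname{tail}_r(W^T_{[N]})\gtrsim\varepsilon\qquad\text{for }r\le cN.\tag{B.1}$$
The proposition follows by taking $N=\lceil Cr\rceil$ and summing over $\lfloor m/N\rfloor$ exchangeable blocks.

**Step 1: a chain of neurons.** Consider the $j\le N$ with $b_j=1$ and $a_j\in[1-\kappa,1]$. Their output weights cut this interval into gaps. The expected sum of the squared gaps is
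$$\iint_{[1-\kappa,1]^2}(1-|z-z'|/4)^N\,dz\,dz'\le8\kappa/N .$$
With probability at least $1/2$, this sum is at most $32\kappa/N$ and $(a,b)$ is balanced. Condition on such $(a,b)$, and relabel these neurons $0,\dots,n$ in increasing order of $a_j$. Every gap is at most $\kappa/4$, so $a_n-a_0\ge\kappa/2$.

Let $X_t$ have rows $(w_i^t/a_i-w_{i-1}^t/a_{i-1})_\perp$ for $1\le i\le n$. Then
$$X_{t+1}=(1-\eta_t\lambda)X_t-\eta_tv_t\xi_t^\top,\qquad (v_t)_i=\ell'_t\big(s_1(w_i^t,x_t)-s_1(w_{i-1}^t,x_t)\big),\quad \xi_t=(x_t)_\perp .$$
Put $\Delta_i=\|w_i^t-w_{i-1}^t\|$. For $T/2\le t\le T$ and $c_0\le\kappa$, Lemma 7 gives
$$\mathbb E\sum_i\Delta_i\le C\kappa,\qquad \mathbb E\sum_i\Delta_i^2\le\frac CN,\qquad \mathbb E\|X_t\|_F^2+\mathbb E\|\mathbb E_tv_t\xi_t^\top\|_F^2\le C\varepsilon,\tag{B.2}$$
with $C$ independent of $\kappa$. Set $\tau=\mu\varepsilon/N$, and write $\Psi_t,M_t$ for $\Psi,M$ at $X_t$.

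**Step 2: the gates supply many directions.** By Proposition 1, $\|w_0^*\|\ge4\alpha$ for a constant $\alpha$, and $\|w_0^*-w_n^*\|\gtrsim\kappa$. Let $\mathcal A_t$ be the event that
$$\sum_i\Delta_i\le\alpha,\qquad \|w_i^t-w_i^*\|\le\min\big(\alpha,\tfrac14\|w_0^*-w_n^*\|\big)\quad\text{for }i\in\{0,n\}.$$
By (B.2) and Lemma 7(1), $\mathbb P(\mathcal A_t)\ge1/2$ once $\kappa$ and then $c_0$ are small. We now fix $\kappa$.

Let $e=w_0^*/\|w_0^*\|$. On $\mathcal A_t$, every neuron of the chain has $\langle w_i^t,e\rangle\ge2\alpha$ and $\|w_i^t\|\le C$. Moreover, $\|w_0^t-w_n^t\|\gtrsim1$.

Write $x=x'+ze$ with $x'\perp e$, and fix $x'$. Gate $i$ is $\mathbf 1\{z\ge\vartheta_i\}$, where
$$\vartheta_i=-\frac{1+\langle w_i^t,x'\rangle}{\langle w_i^t,e\rangle}.$$
Up to sign, the difference $\chi_i(z)$ of gates $i$ and $i-1$ is the indicator of an interval. Let $\pi_i$ be the Gaussian measure of that interval. Then $\mathbb E_{x'}\pi_i^2\le\mathbb E_{x'}(\vartheta_i-\vartheta_{i-1})^2\lesssim\Delta_i^2$.

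These intervals cover the interval between $\vartheta_0$ and $\vartheta_n$, whose measure $\pi$ satisfies $\mathbb E_{x'}\pi\gtrsim1$ by Lemma 11(iii). Taking alternate members of a minimal subcover gives a disjoint subfamily $\mathcal I$ of total measure at least $\pi/2$.

Let $\Pi$ project onto the eigenvectors of $X_tX_t^\top$ with eigenvalue above $\tau$. Then $\operatorname{rank}\Pi\le2\Psi_t$ and $M_t\succeq(I-\Pi)/(2\tau)$. The coordinates of $\Pi\chi(z)$ span a subspace $S$ of $L^2(\varphi)$ of dimension at most $2\Psi_t$.

The functions $\chi_i$ with $i\in\mathcal I$ are orthogonal. Hence the numbers $p_i=\|P_S\chi_i\|^2/\pi_i\in[0,1]$ sum to at most $2\Psi_t$, and
$$\mathbb E_z\|(I-\Pi)\chi(z)\|^2\ge\sum_{i\in\mathcal I}\pi_i(1-p_i)\ge\frac\pi2-\Big(2\Psi_t\sum_i\pi_i^2\Big)^{1/2}.$$
Average over $x'$ and over $\mathcal A_t$. Assumption 2, Cauchy–Schwarz, (B.2) and Young's inequality give
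$$\tau\,\mathbb E\,v_t^\top M_tv_t\ge c-C\sqrt{\mathbb E\Psi_t/N}\ge c'-C'\,\mathbb E\Psi_t/N,\tag{B.3}$$
with constants independent of $\mu$ and $c_0$.

**Step 3: growth of the potential.** Apply Lemma 8 with step $\eta_t/(1-\eta_t\lambda)$. Its hypothesis holds for small $c_0$, because $\eta_t^2dN/\tau\lesssim c_0^2/\mu$. Multiplying by $1-\eta_t\lambda$ afterwards lowers $\Psi$ by at most $C\eta_tN$. Since $\eta_t^2d/\tau\asymp\eta_tN/\mu$, (B.2) and (B.3) yield
$$\mathbb E\Psi_{t+1}-\mathbb E\Psi_t\ge\eta_tN\Big[-C-\frac C{\sqrt\mu}+\frac1\mu\Big(c_2-C_2\frac{\mathbb E\Psi_t}{N}-Ce^{-cd}\Big)\Big].$$
For small $\mu$, the right side is at least $(\eta_t/\mu)(c_2N/2-C_2\mathbb E\Psi_t)$. As $\Psi\ge0$ and $\sum_{T/2\le t<T}\eta_t\gtrsim1$, iterating gives $\mathbb E\Psi_T\gtrsim N$.

Use $\log(1+u)\le\sqrt u$ for the top $r$ eigenvalues and $\log(1+u)\le u$ for the rest. This gives
$$\Psi_T\le\sqrt{r/\tau}\,\|X_T\|_F+\operatorname{tail}_r(X_T)/\tau .$$
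The first term has expectation $O(\sqrt{rN})$. For $r\le cN$, we conclude that $\mathbb E\operatorname{tail}_r(X_T)\gtrsim N\tau\asymp\varepsilon$. Finally, $X_T=B(W^T_{[N]})_\perp$ with $\|B\|\le4$, which proves (B.1). $\square$

### B.3 Proof of Proposition 4

The next lemma says that noise keeps a vector away from zero, except with exponentially small probability.

**Lemma 9.** *Let $u_{t+1}=(1-\eta_t\lambda)u_t-\eta_t\phi_tx_t$ be adapted, with $|\phi_t|\le1$ and $u_0\sim\mathcal N(0,\sigma^2I_d/d)$, where $\sigma\ge1$. Let $\mathcal A_t$ be decreasing adapted events. Suppose that on $\mathcal A_t\cap\{0<\|u_t\|\le1\}$ there is $p_t\ge\|u_t\|$ such that, with $e_t=u_t/\|u_t\|$,*
$$\mathbb E_t\big[\phi_t^2\,\mathbf 1\{\|x_t\|^2\ge d/2\}\big]\ge p_t/K,\qquad \mathbb E_t\big[|\phi_t|\exp(2|\langle e_t,x_t\rangle|)\big]\le Kp_t .$$
*Then $\mathbb P(\mathcal A_t,\ \|u_t\|\le c\varepsilon_t)\le(t+1)e^{-cd}$, where $c$ depends also on $K$.*

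**Proof.** Let $Z_t=\|u_t\|^2/(\eta_t^2d)$, let $\kappa$ be small, and work on $\mathcal A_t$.

Suppose first that $0<Z_t\le\kappa d$, so that $\|u_t\|\le1$. Expanding the square and using $\eta_{t+1}\le\eta_t$ gives
$$Z_{t+1}-Z_t\ge-2\lambda\sqrt\kappa\,\|u_t\|+J-Y,$$
where
$$J=\tfrac12\phi_t^2\,\mathbf 1\{\|x_t\|^2\ge d/2\},\qquad Y=2\sqrt\kappa\,|\phi_t\langle e_t,x_t\rangle| .$$
Since $e^{Y-J}\le e^{-J}+e^Y-1\le1-J/2+Ye^Y$, we obtain, for small $\kappa$,
$$\mathbb E_te^{-(Z_{t+1}-Z_t)}\le e^{2\lambda\sqrt\kappa\,p_t}\Big(1-\frac{p_t}{4K}+2\sqrt\kappa Kp_t\Big)\le1 .$$
The same conclusion is trivial if $Z_t=0$.

Suppose now that $Z_t>\kappa d$. The norm of $u_{t+1}$ is at least the distance from $(1-\eta_t\lambda)u_t$ to the line $\mathbb Rx_t$. This distance exceeds $\|u_t\|/2$ unless $\langle e_t,x_t\rangle^2>\|x_t\|^2/2$, an event of exponentially small probability. Thus $\mathbb E_te^{-Z_{t+1}}\le e^{-2c'd}$ for a constant $c'$.

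Also $Z_0\ge\gamma^2d\|u_0\|^2/4$, so $\mathbb Ee^{-Z_0}\le e^{-2c'd}$ after decreasing $c'$. By induction,
$$\mathbb E[e^{-Z_t}\mathbf 1_{\mathcal A_t}]\le(t+1)e^{-2c'd}.$$
Apply Markov's inequality to the event $\{Z_t\le c'd\}$, and recall that $\eta_td\asymp\varepsilon_t$. $\square$

Write $\varepsilon=\varepsilon_T$. With probability at least $1-\delta/4$, the pair $(a,b)$ is balanced and at least $m/10$ neurons are active. Condition on such $(a,b)$.

Let $\mathcal Q=(T^{-3}\mathbb Z\cap[-1,1])^T$. For $q\in\mathcal Q$ and active $j$, let $\Phi_j^t(w;q)$ be the solution of (2.1) that starts at $w$ and uses $q_t$ in place of $\ell'_t$. For fixed $q$, it does not depend on the other neurons. Call this path *regular* if its norm stays in $[1/K,K]$ up to time $T$. Define
$$\mu_{j,q}(B)=\mathbb P_{w\sim\mathcal N(0,I_d/d)}\big(\Phi_j^T(w;q)\in B,\ \text{the path is regular}\big).$$

Draw independent copies $\tilde w_j$ of the $w_j^0$. Say that an active $j$ is *$q$-good* if:

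- **(G1)** the path from $w_j^0$ is regular;
- **(G2)** $\|\Phi_j^T(w_j^0;q)-\Phi_j^T(\tilde w_j;q)\|\le K\varepsilon$;
- **(G3)** $\mu_{j,q}(B)\le e^{-c_1d}$ for every ball $B$ of radius $\varrho=c_1\varepsilon$.

Let $\hat q\in\mathcal Q$ be the sequence $(\ell'_t)$ rounded toward zero, and put $\bar w_j=\Phi_j^T(w_j^0;\hat q)$.

**Lemma 10.** *For suitable constants $K$ and $c_1$, with probability at least $1-\delta/4$, at least $m/20$ neurons are $\hat q$-good and satisfy $\|\bar w_j-w_j^T\|\le1/T$.*

**Proof.** By Markov's inequality, it suffices to show that each of the four conditions fails for a given active $j$ with probability at most $\delta/32$.

*Rounding.* Until their gates first differ, $w_j^t$ and $\Phi_j^t(w_j^0;\hat q)$ are within $T^{-3}\sum_{s<T}\eta_s\|x_s\|$ of each other. This quantity has expectation $O(T^{-2})$. By Lemma 11(ii), the first disagreement occurs at a given step with probability $O(T^{-2})$. Hence the two paths stay within $1/T$ throughout, with probability $1-O(1/T)$.

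*(G1).* By the preceding paragraph, it suffices to bound $\|w_j^t\|$ from both sides. Lemma 7(1) with $t_1=0$ gives the upper bound. With $t_1=K_1d$ and $K_1$ large, it gives $\|w_j^t\|\ge\|w_j^*\|/2\gtrsim1$ for all $t\ge t_1$, except with probability $O(1/K_1)$.

For $t\le t_1$, apply Lemma 9 to $u_t=w_j^t$ with $p_t=1$. Its hypotheses hold by Assumption 2, because the gate is open whenever $\langle w_j^t,x_t\rangle\ge0$. Thus $\|w_j^t\|\ge c\varepsilon_{t_1}$ for all $t\le t_1$, except with probability $(t_1+1)^2e^{-cd}$.

*(G2).* Apply Lemma 7(2) with $h=0$ and multiplier $\hat q_t$, and take $K$ large. We now fix $K$.

*(G3).* Run two paths with multiplier $\hat q$ from fresh independent Gaussian starting points. Let $u_t$ be their difference, and let $\mathcal A_t$ be the event that both are regular up to time $t$. Rounding preserves $\mathbb E_t[\hat q_t^2\mid x_t]\ge\nu/2$. By Lemma 11(ii)–(iii), Lemma 9 therefore applies with $p_t=\|u_t\|$.

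Given the inputs and $\hat q$, the two paths are independent. For small $c_1$ and $T\le e^{cd}$, it follows that
$$\mathbb E\sup_B\mu_{j,\hat q}(B)^2\le\mathbb P(\mathcal A_T,\ \|u_T\|\le2\varrho)\le e^{-3c_1d}.$$
So (G3) fails with probability at most $e^{-c_1d}$. $\square$

**Proof of Proposition 4.** Take $r=\lfloor c\min(d,m)\rfloor$. Condition on the training set and on all $\tilde w_j$. The $w_j^0$ are still independent Gaussians.

For a fixed $q\in\mathcal Q$ and a fixed affine subspace $Z$ of dimension at most $2r$, let $E_j(q,Z)$ be the event that $j$ is $q$-good and $\Phi_j^T(w_j^0;q)$ lies within $\varrho/2$ of $Z$. By (G2), the nearby point of $Z$ lies in a fixed ball of radius $K\varepsilon+\varrho/2$. The intersection of this ball with $Z$ has a $\varrho/2$-net of size $C^{2r}$. Hence (G1) and (G3) give
$$\mathbb P(E_j(q,Z))\le C^{2r}e^{-c_1d}\le e^{-c_1d/2}.\tag{B.4}$$

Fix disjoint sets $I,S$ of active neurons with $|I|=2r$ and $|S|\ge m/60$. Let $Z_{q,I}$ be the span of $\{\Phi_i^T(w_i^0;q)\}_{i\in I}$. Given $(w_i^0)_{i\in I}$, the events $E_j(q,Z_{q,I})$ for $j\in S$ are independent. The probability that they all occur for some triple $(q,I,S)$ is therefore at most
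$$(3T^3)^T\,4^m\,e^{-c_1dm/120}\le e^{-c_1dm/240},\tag{B.5}$$
where we used $md\ge CT\log T$.

Suppose that no such triple exists and that the conclusion of Lemma 10 holds. Let $\bar W$ have the rows $\bar w_j$ provided by that lemma. By Lemma 13, some $2r\le m/60$ of these rows span a subspace whose total squared distance to all the rows is at most $2\operatorname{tail}_r(\bar W)$.

Fewer than $m/60$ of the other rows lie within $\varrho/2$ of this subspace, so at least $m/60$ lie farther away. Hence $\operatorname{tail}_r(\bar W)\ge m\varrho^2/480$. Since $1/T\le2\varepsilon/d$,
$$\sqrt{\operatorname{tail}_r(W^T)}\ge\sqrt{\operatorname{tail}_r(\bar W)}-\sqrt m/T\gtrsim\sqrt m\,\varepsilon .\qquad\square$$

### B.4 The lower bound in Theorem 2

Let $c_*$ be the constant in the hypothesis of Proposition 3, and take the constant $c$ of Theorem 2 much smaller than $c_*$.

If $r\le c_*T/d$, the term $d/(rT)$ dominates and Proposition 3 applies. Otherwise, $d/(rT)\lesssim d^2/T^2$ and $T<rd/c_*\le d^2$. In that case,
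$$T\log T\le\frac{2rd\log d}{c_*}\le\frac{2c}{c_*}\,md,$$
so Proposition 4 applies with $\delta=1/2$. $\square$

## C Proofs of Section 4

**Proof of Corollary 5.** The upper bound follows from $\frac j2\varsigma_j^2\le\operatorname{tail}_{\lfloor j/2\rfloor}$ and Appendix B.1. For the lower bound, let $A$ be a large integer constant. Proposition 3 and Appendix B.1 give
$$Aj\,\mathbb E\varsigma_j^2\ge\mathbb E\operatorname{tail}_j-\mathbb E\operatorname{tail}_{Aj}\ge\frac{md}T\Big(\frac{c'}j-\frac C{Aj}-\frac{Cd}T\Big)\gtrsim\frac{md}{Tj},$$
provided that $j\le cT/d$ with $c$ small. $\square$

**Proof of Theorem 6.** Write $\varepsilon=\varepsilon_T$.

For Part 1, use the cells of Appendix B.1 with $n=\lceil1/\varepsilon\rceil$. Fix an $\varepsilon$-net of the ball of radius $1/\varepsilon$ that contains $0$ and has at most $(4/\varepsilon^2)^d$ points. Let $\mathcal C$ consist of the matrices whose rows belong to this net and are constant on each cell. Then
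$$\log|\mathcal C|\le2nd\log(4/\varepsilon^2)\lesssim T\log T .$$
By Lemma 7(2), replacing a neuron by the representative of its cell costs $O(\varepsilon^2)$ in mean square. Rounding a representative $w$ to the net costs at most $\varepsilon^2+\varepsilon^2\mathbb E\|w\|^4\lesssim\varepsilon^2$.

For Part 2, note that $\mathcal C$ is fixed under the conditioning used in the proof of Proposition 4. Apply (B.4) with $Z=\{v_j\}$, where $v_j$ is row $j$ of $V\in\mathcal C$. A union bound over $(q,V,S)$ gives (B.5) multiplied by $|\mathcal C|$, which is still exponentially small.

Outside this event, Lemma 10 leaves at least $m/30$ neurons with $\|\bar w_j-v_j\|>\varrho/2$, for every $V\in\mathcal C$. Each of them satisfies $\|w_j^T-v_j\|\ge\varrho/2-1/T\gtrsim\varepsilon$. $\square$

## D Auxiliary Lemmas

**Lemma 11.** *Let $b=\pm1$, $\Delta=\|w-w'\|$ and $D=\{s_b(w,x)\ne s_b(w',x)\}$. For every unit vector $e$:*

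*(i) $\mathbb E[\mathbf 1_D|\langle e,x\rangle|]\le\Delta/2$.*

*(ii) $\mathbb E[\mathbf 1_D\exp(2|\langle e,x\rangle|)]\le C\Delta$, and $\mathbb E[\mathbf 1_D\|x\|^p]\le Cd^{p/2}\Delta$ for $p\in\{2,4\}$.*

*(iii) If $b=1$ and $\|w\|,\|w'\|\in[1/K,K]$, then $\mathbb P(D,\ \|x\|^2\ge d/2)\ge c_K\Delta$.*

**Proof.** (i) Let $w_\theta=w'+\theta(w-w')$. Almost surely,
$$\mathbf 1_D\le\liminf_{h\to0}\frac1{2h}\int_0^1|\langle w-w',x\rangle|\,\mathbf 1\{|\langle w_\theta,x\rangle+b|\le h\}\,d\theta .$$
The density of $\langle w_\theta,x\rangle$ at $v$ is $z\varphi(z)/|v|$, where $z=|v|/\|w_\theta\|$. Given this value, every unit projection of $x$ has second moment at most $\max(1,z^2)$. Here $|v|\to1$ as $h\to0$. Fatou's lemma and Cauchy–Schwarz therefore give the bound
$$\Delta\,\sup_{z\ge0}\max(z,z^3)\varphi(z)=\Delta\,\frac{3\sqrt3\,e^{-3/2}}{\sqrt{2\pi}}\le0.47\,\Delta .$$

(ii) Project $x$ onto a three-dimensional space containing $w,w',e$, and write the projection in polar form as $\rho\omega$. On $D$, the number $-b/\rho$ lies between $\langle w,\omega\rangle$ and $\langle w',\omega\rangle$, in an interval of length at most $\Delta$. The law of $1/\rho$, weighted by $\exp(2\rho)$, has a bounded density. Thus $\mathbb E[\mathbf 1_D\exp(2\rho)]\le C\Delta$. The rest of $x$ is independent of $(\rho,\omega)$, and both claims follow.

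(iii) Use polar coordinates in a plane containing $w,w'$. With $G(v)=\exp(-1/(2v^2))\mathbf 1\{v>0\}$,
$$\mathbb P(D\mid\omega)=|G(-\langle w,\omega\rangle)-G(-\langle w',\omega\rangle)| .$$
With probability at least $\frac13-\frac2\pi\arcsin\frac14>\frac16$, we have both $-\langle w,\omega\rangle\ge\|w\|/2$ and $|\langle w-w',\omega\rangle|\ge\Delta/4$. The function $G$ is nondecreasing, and $G'$ is bounded below on $[1/(4K),K]$. Since $\Delta\le2K$, we get $\mathbb P(D)\ge c_K\Delta$. Independently, the other $d-2$ coordinates have squared norm at least $d/2$ with probability at least $1/2$. $\square$

**Lemma 12.** *There is $\theta=\theta(\gamma)>0$ with the following property. Let $p\in\{2,4\}$, and let $u_{t+1}=u_t-\eta_tG_t$ and $F_t\ge0$ be adapted. Suppose that*
$$\langle u_t,\mathbb E_tG_t\rangle\ge\gamma\|u_t\|^2-F_t\|u_t\|,\qquad \eta_t^{i-1}\mathbb E_t\|G_t\|^i\le(\theta\|u_t\|+F_t)^i\quad\text{for }i\in\{2,p\}.$$
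*Then*
$$\mathbb E_t\|u_{t+1}\|^p\le\big(1-\tfrac{3p}4\gamma\eta_t\big)\|u_t\|^p+C\eta_tF_t^p.\tag{D.1}$$
*If also $\mathbb EF_t^p\lesssim\beta_t^p$ and $\mathbb E\|u_0\|^p\lesssim\beta_0^p$, where $\beta_{t+1}^2\ge(1-\gamma\eta_t)\beta_t^2$, then $\mathbb E\|u_t\|^p\lesssim\beta_t^p$.*

The condition on $\beta_t$ holds for each choice used above: $\sqrt{\varepsilon_t}$, $h+\varepsilon_t$, $\sqrt{\varepsilon_t(h+\varepsilon_t)}$ and $1+\sqrt{d/(t+t^*)}$.

**Proof.** Expanding the power gives
$$\|u_{t+1}\|^p\le\|u_t\|^p-p\eta_t\|u_t\|^{p-2}\langle u_t,G_t\rangle+10\eta_t^2\|u_t\|^{p-2}\|G_t\|^2+2\eta_t^p\|G_t\|^p .$$
For small $\theta$, Young's inequality yields (D.1). For a large constant $A$,
$$\big(1-\tfrac{3p}4\gamma\eta_t\big)A\beta_t^p+C\eta_t\beta_t^p\le\big(1-\tfrac p2\gamma\eta_t\big)A\beta_t^p\le A\beta_{t+1}^p,$$
and the last claim follows by induction. $\square$

**Lemma 13 ([GS12]).** *Let $V$ have at least $n$ rows, and let $r\le n$. There are $n$ rows of $V$ whose span $Z$ satisfies*
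$$\sum_j\operatorname{dist}(v_j,Z)^2\le\frac{n+1}{n+1-r}\operatorname{tail}_r(V).$$
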